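# How Reliably Can a Lizard Learn Its Foraging Threshold? Sharp Lower Bounds for a Simple Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Goldberg, Hart and Wilson proved that Roughgarden's learning rule for anoles converges to the optimal foraging threshold when prey arrive as a uniform Poisson process on unbounded ground. In the same model, we determine how quickly the probability of a wrong threshold vanishes. After $n$ captures, the probability of exceeding a fixed relative error is $\exp(-\Theta(\sqrt n))$, and we find the constant in the exponent. We then let the lizard weight its past experience by any deterministic schedule. No schedule makes the probability exponentially small for all large $n$. The best exponent that can be sustained has order $n\log\log n/\log n$, and again we find the constant. Exponential decay does become possible if the weights respond to where the prey land.

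## 1. Introduction

An anole hunts from a perch and must decide which of the insects that land nearby are worth chasing. Roughgarden [13] modeled this decision by a threshold distance and computed the threshold $X^*$ that minimizes the average time per capture. He also proposed a way to learn it: chase an insect whenever doing so would lower the average time per capture achieved so far. Shafir and Roughgarden [14] used simulations to study the effect of the lizard's memory length.

Goldberg, Hart and Wilson [8] proved that the learned threshold converges to $X^*$ with probability one. Say that the lizard *fails* at its $n$th capture if the relative error of its threshold then exceeds a fixed $\varepsilon\in(0,1)$. Their potential function bounds the probability of failure by $O(n^{-5/4})$. The threshold is an average of $n$ light-tailed times, so one might expect a better potential function to give an exponential bound.

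We show that this is impossible, and that the obstruction survives every deterministic change to the averaging weights. The results are as follows, with explicit positive constants $\kappa\approx2.39$ and $J=J(\varepsilon)$.

| Weights | $-\log\Pr(\text{failure at capture }n)$ |
|---|---|
| Roughgarden's (Theorem 1) | $(\kappa+o(1))\sqrt{((1+\varepsilon)^3-1)\,n}$ |
| Any deterministic schedule (Theorem 2) | at most $(J+o(1))\,n\log\log n/\log n$ for infinitely many $n$, and $J$ cannot be lowered |
| A schedule that responds to prey distances (Theorem 3) | $\Theta(n)$ |

Theorem 1 also treats shrinking errors. At time $t$, the Gaussian approximation gives the correct exponent for overshoots up to about $1.17\,t^{-1/3}$ in natural units, and the wrong exponent beyond that point.

Related rules have been studied for renewal problems. McNamara [10] proved convergence of a running-average policy. Neely [12] obtained mean-square bounds for a projected iteration, together with lower bounds on the expected loss. Boursier, Garrec, Perchet and Scarsini [2] proved an exponential deviation bound for a learner that records every offer, with bounded rewards and a known arrival rate.

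The closest work on tails concerns stochastic approximation. Chen, Maguluri and Zubeldia [4] showed that multiplicative noise can rule out exponential tails. Their examples have power-law step sizes and updates that sometimes expand distances. Agrawal, Maguluri and Zubeldia [1] extended this work, and gave upper bounds for nonexpanding updates with unbounded noise. Chandak [3] recovered sub-Gaussian tails by letting the step sizes depend on the confidence level. After a change of variable, every update of the lizard is a contraction. Our lower bounds hold despite this, have sharp constants, and cover all deterministic schedules, however irregular.

## 2. Formulation of the Model

We use the model of [8]. Prey land on an unbounded wedge according to a Poisson process that is uniform in space and time, at rate $\alpha X^2$ within distance $X$ of the perch. The lizard runs at speed $v$ and catches whatever it chases. Prey that it does not chase at once are lost. The optimal threshold is $X^*=(3v/(2\alpha))^{1/3}$.

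Take $X^*$ as the unit of distance and $2X^*/v$ as the unit of time. Prey then land within distance $x$ at rate $3x^2$, and a round trip to distance $d$ takes time $d$. Roughgarden's threshold at time $t$ is $X_t=t/n_t$, where $n_t$ counts completed captures.

Let $x_n$ be the threshold when the lizard returns with its $n$th prey. The initial value $x_1>0$ is an arbitrary constant. We generalize the rule by giving the past a weight $m_n>0$, which we call the *memory*. After the lizard has waited for a further time $\tau$, its threshold is $x_n+\tau/m_n$. If the wait lasts $W_n$ and the prey lands at distance $d_n$, then
$$x_{n+1}=\frac{m_nx_n+W_n+d_n}{m_n+1}.$$
Roughgarden's rule is $m_n=n$. Under that rule the $n$th capture is completed at time $nx_n$. A *schedule* is any deterministic sequence of positive memories.

Fix $\varepsilon\in(0,1)$ and write
$$Z_n=x_n^3,\qquad z_\pm=(1\pm\varepsilon)^3,\qquad f_n=\Pr(|x_n-1|>\varepsilon),\qquad h(n)=\frac{n\log\log n}{\log n}.$$

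We now define the constants. Let $\xi$ be exponential with mean 1. Let $V$ be independent of $\xi$, with density $2(1-u)$ for $0\le u\le1$. Then $\mathrm E[V]=1/3$, and $\xi-3V$ has mean 0 and variance $3/2$. Put
$$\phi(s)=\log \mathrm E[e^{-3sV}]=\log\frac{2(e^{-3s}-1+3s)}{9s^2},$$
$$b=\exp\int_0^\infty\frac{\phi(s)+s\mathbf 1_{s\le1}}{s^2}\,ds,\qquad \kappa=\frac2{\sqrt{eb}}.$$
The integral converges because $\phi(s)=-s+O(s^2)$ near zero and $|\phi(s)|=O(\log s)$ at infinity. Numerically, $b\approx0.257$.

The function $(1-e^{\phi(s)})/s=\mathrm E[3V\int_0^1e^{-3sVu}du]$ has negative derivative and maps $\mathbb R$ onto $(0,\infty)$. Given $z>0$, let $s$ be the point where it equals $1/z$, and set $\psi(z)=s/z=1-e^{\phi(s)}$. Then $\psi$ is smooth, increasing and less than 1, with $\psi(1)=0$ and
$$\mathrm E\big[e^{\psi(z)(\xi-3zV)}\big]=1.\tag{1}$$
Finally, let
$$I(z)=\int_1^z\psi(u)\,du,\qquad J=J(\varepsilon)=\min\{I(z_-),I(z_+)\}.$$

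## 3. Overview

Lemma 1 shows that the cube of the threshold obeys an exactly affine recursion with independent noise. Waiting adds to $Z_n$, and each capture multiplies it by a factor below 1. When the prey lands near the edge of the surveyed region, this factor is nearly 1, so an excessive threshold is hardly corrected.

Informally, this makes a bad start hard to forget. Under Roughgarden's rule, the first wait normally contributes about $\xi_1/n$ to $Z_n$, where $\xi_1$ is exponential. With probability $e^{-O(k)}$, the first $k$ prey land far enough out to increase this contribution by a factor of order $k$. Failure then needs only $\xi_1\approx n/k$. The total cost $k+n/k$ is least when $k\approx\sqrt n$.

Lemmas 2 and 3 find the exact cost through high moments of a random product, in the spirit of Granville and Soundararajan's treatment of random Euler products [9]. Lemma 4 adds the Gaussian fluctuations of later captures and leads to Theorem 1. The resulting transition has the form that Nagaev [11] found for independent sums with stretched-exponential tails.

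A shorter memory erases a bad start sooner, but it exposes the lizard to recent bad luck. Lemmas 5 and 6 give lower bounds for these two risks, and Lemmas 7 and 8 give upper bounds. Theorem 2 follows by playing the risks against each other. The function $I$ is a quasipotential in the sense of Freidlin and Wentzell [6], and Lemma 5 uses the standard change of measure from that theory. Runs of multipliers near 1, as in Lemma 6, are familiar from work on perpetuities [7].

Theorem 3 chooses the memory so that it cancels the random multipliers. The standard inequalities that we use are stated in the appendix.

## 4. Technical Results

**Lemma 1:** Suppose that each $m_n$ is determined by the history up to the $n$th capture. There are independent copies $(\xi_n,V_n)$ of $(\xi,V)$ such that
$$Z_{n+1}=\Big(Z_n+\frac{\xi_n}{m_n}\Big)A_n,\qquad A_n=\Big(1-\frac{V_n}{m_n+1}\Big)^3.\tag{2}$$

**Proof:** Let $\hat x_n=x_n+W_n/m_n$ be the threshold when the prey is sighted. Given the past, the integrated arrival rate
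$$\xi_n=\int_0^{W_n}3(x_n+\tau/m_n)^2\,d\tau=m_n(\hat x_n^3-x_n^3)$$
is exponential with mean 1. Given the past and $W_n$, the prey is uniform in the wedge of radius $\hat x_n$. Hence $V_n=1-d_n/\hat x_n$ has the law of $V$. The update rule reads $x_{n+1}=\hat x_n(1-V_n/(m_n+1))$, and cubing gives (2). ∎

We will often use the elementary bounds
$$e^{-3V_n/m_n}\le A_n\le e^{-3V_n/(m_n+1)}.\tag{3}$$
Put $S_n=m_nZ_n$, $M_j=A_jm_{j+1}/m_j$ and $\Pi_{k,n}=\prod_{j=k}^{n-1}M_j$. Then
$$S_{n+1}=(S_n+\xi_n)M_n,\qquad S_n=S_1\Pi_{1,n}+\sum_{k<n}\xi_k\Pi_{k,n}.\tag{4}$$

In Lemmas 2–4 we take $m_n=n$. The $M_j$ are then independent, $M_j\le(j+1)/j$, and $\mathrm E[M_j]\ge1$ by Bernoulli's inequality. Also, uniformly in $V_j$,
$$M_j-1=\frac{1-3V_j}{j}+O(j^{-2}),\qquad \log M_j=\frac{1-3V_j}{j}+O(j^{-2}).\tag{5}$$

**Lemma 2:** Uniformly in $p\ge1$ and $k\le r$, we have $\|\Pi_{k,r}\|_p=O(1+p/k)$. If $p\to\infty$ and $r/p\to\infty$, then $\|\Pi_{1,r}\|_p\sim bp$.

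**Proof:** By (5) and Hoeffding's lemma, $0\le\log\|M_j\|_p=O(p/j^2)$. Use this for $j\ge p$, and use $M_j\le(j+1)/j$ for $j<p$. Multiplying gives the first claim.

For the second, fix $K\ge1$ and let $l=\lfloor Kp\rfloor$. The same estimate gives $\log\|\Pi_{l,r}\|_p=O(1/K)$. Since $\Pi_{1,l}=l\prod_{j<l}A_j$, (3) gives
$$\frac1p\sum_{j<l}\phi\Big(\frac pj\Big)\le\log\frac{\|\Pi_{1,l}\|_p}{l}\le\frac1p\sum_{j<l}\phi\Big(\frac p{j+1}\Big).$$
The function $\phi(1/u)$ is monotone and integrable on $(0,K]$. Both sums therefore converge to $\int_0^K\phi(1/u)\,du$. Substituting $s=1/u$ and using $\log K=\int_{1/K}^1ds/s$, we get
$$\log\frac{\|\Pi_{1,r}\|_p}{p}=\int_{1/K}^\infty\frac{\phi(s)+s\mathbf 1_{s\le1}}{s^2}\,ds+O(1/K)+o(1).$$
Now let $K\to\infty$. ∎

**Lemma 3:** Let $y\to\infty$ and $r=\lceil y^{3/4}\rceil$. For each fixed $w>0$,
$$-\log\Pr(S_r>wy)\sim\kappa\sqrt{wy}.$$

**Proof:** Fix $\lambda>0$ and let $p=\lambda\sqrt y$. We first show that
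$$\|S_r\|_p\sim bp^2/e.\tag{6}$$
The lower bound follows from $S_r\ge\xi_1\Pi_{1,r}$, Lemma 2 and $\|\xi\|_p\sim p/e$.

For the upper bound, fix $\eta\in(0,1)$. Let $\Pi^*=\max_{k<r}\Pi_{k,r}$ and $\nu=(1-\eta)/\Pi^*$. Conditionally on all the $V_j$, the expectation of $\exp(\nu\sum_{k<r}\xi_k\Pi_{k,r})$ is
$$\prod_{k<r}(1-\nu\Pi_{k,r})^{-1}\le\exp\Big(\frac\nu\eta\sum_{k<r}\Pi_{k,r}\Big).$$
By Markov's inequality, $\sum_{k<r}\xi_k\Pi_{k,r}$ is stochastically dominated by $\eta^{-1}\sum_{k<r}\Pi_{k,r}+\xi/\nu$, with $\xi$ independent of the $V_j$. Lemma 2 now gives
$$\|S_r\|_p\le\frac{\|\xi\|_p\|\Pi^*\|_p}{1-\eta}+O(r+p\log r).$$
The last term is $o(p^2)$. The sequence $\Pi_{r-1,r},\Pi_{r-2,r},\dots,\Pi_{1,r}$ is a submartingale, so Doob's inequality gives $\|\Pi^*\|_p\le(1+o(1))bp$. Letting $\eta\to0$ proves (6).

Put $Y=\log(S_r/y)$. By (6), for every $\lambda>0$,
$$y^{-1/2}\log \mathrm E[e^{\lambda\sqrt y\,Y}]\to\Lambda(\lambda)=\lambda\log(b\lambda^2/e).$$
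Choose $\lambda=\sqrt{w/(eb)}$. Then $\Lambda'(\lambda)=\log w$ and $\lambda\log w-\Lambda(\lambda)=2\lambda=\kappa\sqrt w$. Markov's inequality gives the required upper bound on $\Pr(Y>\log w)$.

Under the law tilted by $e^{\lambda\sqrt y\,Y}$, the variable $Y$ converges in probability to $\Lambda'(\lambda)$. This follows from Markov's inequality at parameters on either side of $\lambda$. Undoing the tilt gives, for each $\eta>0$,
$$\Pr(|Y-\log w|<\eta)\ge\exp\big(-(\kappa\sqrt w+\lambda\eta+o(1))\sqrt y\big).$$
Apply this with $we^{\eta}$ in place of $w$, and let $\eta\to0$. ∎

**Lemma 4:** If $y/\sqrt n\to\infty$ and $y=O(n)$, then
$$-\log\Pr(S_n>n+y)\sim\min_{0\le w\le1}\Big\{\frac{(1-w)^2y^2}{3n}+\kappa\sqrt{wy}\Big\}.$$
If also $y/n^{2/3}\to\infty$, then the minimum is asymptotic to $\kappa\sqrt y$, and $\Pr(S_n\le n-y)=e^{-\omega(\sqrt y)}$.

**Proof:** Let $q=\min\{y^2/n,\sqrt y\}$, which is the order of the minimum. Call an event *negligible* if its probability is $e^{-\omega(q)}$. Let $r=\lceil y^{3/4}\rceil$, so that $r/q\to\infty$ and $r=o(y)$.

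Let $\tilde S_j$ follow the recursion (4) from $\tilde S_r=r$, and put $D_j=\tilde S_j-j$. Then
$$\tilde S_j=r\Pi_{r,j}+\sum_{k=r}^{j-1}\xi_k\Pi_{k,j},\qquad S_n=\tilde S_n+(S_r-r)\Pi_{r,n}.\tag{7}$$
Fix $\rho\in(0,1)$. By (5) and the maximal Hoeffding–Azuma inequality, the probability that $|\Pi_{k,j}-1|>\rho$ for some $j\ge k\ge r$ is $e^{-\Omega(r)}$. By Bernstein's inequality and a sum over $j$, so is the probability that $|\sum_{k=r}^{j-1}(\xi_k-1)|>\rho j$ for some $j\ge r$. It follows from (7) that, for every fixed $\rho$, the event that $|D_j|>\rho j$ for some $j\ge r$ is negligible.

Outside this event, (4) and (5) give
$$D_{j+1}-D_j=(\xi_j-3V_j)+\frac{D_j}{j}(1-3V_j)+O\Big(\frac{1+\xi_j}{j}\Big).$$
Sum over $r\le j<n$, and fix $\eta\in(0,1)$. The middle terms, multiplied by the indicators of $|D_j|\le\rho j$, are martingale differences bounded by $2\rho$. Their sum exceeds $\eta y$ in absolute value with probability at most $2\exp(-\eta^2q/(8\rho^2))$. The error terms sum to more than $\eta y$ with negligible probability, since $\mathrm E[\exp\sum_{j=r}^{n-1}\xi_j/j]\le n$ and $\log n=o(y)$.

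Let $G=\sum_{j=r}^{n-1}(\xi_j-3V_j)$. As $\rho$ was arbitrary, $\{|D_n-G|>\eta y\}$ is negligible for each $\eta$. By (7), outside a negligible event,
$$G+(1-\eta)S_r-\eta y\ \le\ S_n-n\ \le\ G+(1+\eta)S_r+\eta y.\tag{8}$$

The variables $G$ and $S_r\ge0$ are independent. For fixed $w>0$, Bernstein's inequality gives $\Pr(|G|>wy)=e^{-\Omega(y^2/n)}$. When $y=o(n)$, the moderate deviation theorem gives
$$-\log\Pr(G>wy)\sim\frac{w^2y^2}{3n}.\tag{9}$$
By passing to subsequences, we need only consider three cases. In each, we apply (8) and then let $\eta\to0$.

*Case 1: $y/n^{2/3}\to0$.* The event $S_r>\eta y$ is negligible by Lemma 3. The minimum is asymptotic to $y^2/(3n)$, and (9) gives the result.

*Case 2: $y/n^{2/3}\to\infty$.* The event $|G|>\eta y$ is negligible. The minimum is asymptotic to $\kappa\sqrt y$, and Lemma 3 gives the result. The left side of (8) gives the claim about the lower tail.

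*Case 3: $y/n^{2/3}$ has a positive finite limit.* Both tails have exponents of order $q$. For the lower bound on the probability, use the event
$$\{S_r>(w+\eta)y,\ G>(1-w+3\eta)y\}$$
and optimize over $w\in[0,1]$. For the upper bound, divide the range of $S_r/y$ into $[1,\infty)$ and finitely many intervals of length at most $\eta$. On each piece, multiply the bounds from Lemma 3 and (9), using the bound 1 when a level is not positive. Summing over the pieces gives the stated minimum. ∎

**Theorem 1:** Suppose that the lizard follows Roughgarden's rule.

(a) For fixed $\varepsilon\in(0,1)$,
$$-\log f_n\sim\kappa\sqrt{(z_+-1)n},\qquad-\log\Pr(|X_t-1|>\varepsilon)\sim\kappa\sqrt{\frac{(z_+-1)\,t}{1+\varepsilon}}.$$

(b) If $\varepsilon_t\to0$ and $\varepsilon_t\sqrt t\to\infty$, then
$$-\log\Pr(X_t>1+\varepsilon_t)\sim\min_{0\le u\le\varepsilon_t}\big\{3t(\varepsilon_t-u)^2+\kappa\sqrt{3tu}\big\}.$$

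**Proof:** The claim about $f_n$ is Lemma 4, with $y=(z_+-1)n$ for the upper tail and $y=(1-z_-)n$ for the lower tail.

For real time, let $n=\lceil t/(1+\varepsilon)\rceil$. Then
$$X_t>1+\varepsilon\iff n_t<n\iff nx_n>t\iff S_n>n+y,$$
where
$$y=\frac{t^3}{n^2}-n=\frac{(1+\varepsilon)^3-1}{1+\varepsilon}\,t+O(1).$$
Similarly, $X_t<1-\varepsilon$ implies $x_{n'}\le1-\varepsilon$ for $n'=\lceil t/(1-\varepsilon)\rceil$. This has probability $e^{-\omega(\sqrt t)}$, so Lemma 4 gives (a). With $\varepsilon=\varepsilon_t$ we have $n\sim t$ and $y\sim3t\varepsilon_t$, which gives (b). ∎

The minimum in (b) is attained at $u=0$ exactly when $\varepsilon_t\le\frac12(3\kappa/2)^{2/3}t^{-1/3}$. At this boundary the minimizer jumps to $2\varepsilon_t/3$.

We now turn to arbitrary schedules. Write
$$g_j=1/m_j,\qquad s_n=\sum_{j<n}g_j,\qquad P_{k,n}=\prod_{j=k}^{n-1}A_j.$$
Fix $a>0$ and let $k=\lceil n/(\log n)^a\rceil$. Since $\log j/\log\log j\sim\log n/\log\log n$ uniformly for $k\le j\le n$,
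$$\sum_{j=k}^{n-1}\frac1{h(j)}\sim a\log n.\tag{10}$$

**Lemma 5:** Suppose that a schedule satisfies $g_n\to0$, $s_n\to\infty$ and $f_n\to0$. For each $\eta>0$ there are $T>0$ and a bounded, piecewise continuous function $\ell\ge0$, vanishing outside $[0,T)$, such that $\int\ell\le J+\eta$ and
$$-\log f_{N(\sigma)}\le(1+o(1))\Big(1+\sum_j\ell(s_j-\sigma)\Big)\qquad(\sigma\to\infty).$$
Here $N(\sigma)$ is the least $n$ with $s_n\ge\sigma+T$.

**Proof:** By (1), $e^{\psi(u)(\xi-3uV)}$ is the density of a probability law $Q_u$ relative to the law of $(\xi,V)$. Put $\mu(u)=\mathrm E_{Q_u}[\xi-3uV]$. The relative entropy of $Q_u$ is $\psi(u)\mu(u)$, which is positive for $u\ne1$. Hence $\mu(u)$ has the sign of $u-1$.

Choose $z'>0$, at a distance $\delta>0$ from $[z_-,z_+]$, with $I(z')\le J+\eta$. Choose $T_0$ with $z_+e^{-T_0}<\delta/4$. Choose $u_0$ strictly between 1 and $z'$ with $|u_0-1|<\delta/4$. Let $u(s)=1$ on $[0,T_0)$. From $u(T_0)=u_0$, let $u$ follow $u'=\mu(u)$ until the time $T$ at which it reaches $z'$. Set $\ell(s)=\psi(u(s))\mu(u(s))$ on $[0,T)$. Then
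$$\int\ell=I(z')-I(u_0)\le J+\eta.$$

Let $k,\dots,N-1$ be the indices with $0\le s_j-\sigma<T$, so that $N=N(\sigma)$. Define a new law $Q$ by giving $(\xi_j,V_j)$ the law $Q_{u(s_j-\sigma)}$ for these indices, independently. Its relative entropy is $\sum_j\ell(s_j-\sigma)$.

With probability at least $1-f_k\to1$ we have $Z_k\le z_+$. Condition on such a value. Under $Q$, the variables $\xi_j$ and $Z_j\le Z_k+\sum_{i=k}^{j-1}g_i\xi_i$ have uniformly bounded second moments for $k\le j\le N$. By (2),
$$Z_{j+1}-Z_j=g_j(\xi_j-3V_jZ_j)+O\big(g_j^2(Z_j+\xi_j)\big).$$
This is an Euler scheme for the linear equation
$$\zeta'=\mu(u)-3\mathrm E_{Q_u}[V]\,(\zeta-u),\qquad u=u(s),\quad\zeta(0)=Z_k.$$
It is perturbed by a martingale of variance $O(\sum g_j^2)$ and by errors of expected total size $O(\sum g_j^2)$. The sums run over $k\le j<N$ and tend to zero. By the inequalities of Doob and Gronwall, $Z_N-\zeta(T)\to0$ in $Q$-probability, uniformly in $Z_k\le z_+$.

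The difference $\zeta-u$ decays at rate 1 before $T_0$, jumps by less than $\delta/4$ at $T_0$, and does not grow in absolute value afterwards. Thus $|\zeta(T)-z'|\le\delta/2$. The $Q$-probability of failure at capture $N$ therefore tends to 1, and the entropy inequality completes the proof. ∎

**Lemma 6:** Suppose that a schedule satisfies $m_n=\Omega(h(n))$. Suppose also that, for some constants $T$ and $\beta\in(0,1)$, all large $k$ and all $n\ge k$,
$$s_n-s_k\le T+\beta\sum_{j=k}^{n-1}\frac1{h(j)}.\tag{11}$$
Then $-\log f_n=o(h(n))$.

**Proof:** Choose $a>1$ and $\gamma$ with $a\beta<\gamma<1$, and let $k=\lceil n/(\log n)^a\rceil$. Consider three independent events.

1. $\xi_1\ge n^\gamma$. This has probability $\exp(-n^\gamma)$.
2. $V_j\le(\log n)^{-2}$ for all $j<k$. This has probability at least $(\log n)^{-2k}$.
3. $\sum_{j=k}^{n-1}3g_jV_j\le s_n-s_k+1$. Its probability tends to 1 by Chebyshev's inequality, since $\sum_jg_j^2<\infty$.

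We have $s_k=O(\log^2n)$, so the second event and (3) give $P_{1,k}=\Omega(1)$. The third event, with (3), (10) and (11), gives $P_{k,n}\ge n^{-a\beta-o(1)}$. When all three occur,
$$Z_n\ge g_1\xi_1P_{1,n}\ge n^{\gamma-a\beta-o(1)}>z_+$$
for large $n$. Hence $-\log f_n\le n^\gamma+2k\log\log n+o(1)$. This is $o(h(n))$ because $\gamma<1<a$. ∎

**Lemma 7:** For each $\eta>0$, the following holds for all sufficiently large $m$. If a schedule has $m_j\ge m$ for $N\le j<n$, and $\tilde Z_j$ follows (2) from $\tilde Z_N=1$, then
$$\Pr(\tilde Z_n\notin[z_-,z_+])\le n\,e^{-(J-\eta)m}.$$

**Proof:** Choose $\lambda\in(0,1)$ and $\delta>0$ with $\lambda J-\delta\ge J-\eta$. For $u\in[z_-,z_+]$ and $0<g\le1$, put
$$u^+=(u+g\xi)\Big(1-\frac{gV}{1+g}\Big)^3,\qquad H(u,g)=\mathrm E\Big[\exp\frac{\lambda(I(u^+)-I(u))}{g}\Big].$$
We have $u^+\ge u/8$, $-3gu\le u^+-u\le g\xi$ and $I'<1$. So the exponent is at most $\lambda\xi+O(1)$. By dominated convergence, $H$ extends continuously to $g=0$, with
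$$H(u,0)=\mathrm E\big[e^{\lambda\psi(u)(\xi-3uV)}\big].$$
By (1) and strict convexity, $H(u,0)\le1$, with equality only at $u=1$. By compactness, for small $g$ we have $H(u,g)\le2$ for all $u\in[z_-,z_+]$, and $H(u,g)\le1$ when also $I(u)\ge\delta$.

Use the potential $\Phi_j=\exp(\lambda mI(\tilde Z_j))$. Since $mg_j\le1$, Jensen's inequality shows that whenever $\tilde Z_j\in[z_-,z_+]$,
$$\mathrm E[\Phi_{j+1}\mid\tilde Z_j]\le\Phi_j\,H(\tilde Z_j,g_j)^{mg_j}\le\Phi_j+e^{\delta m}.$$
Stop at time $n$ or on leaving the interval, whichever comes first. The stopped potential has expectation at most $ne^{\delta m}$. On leaving the interval it is at least $e^{\lambda Jm}$, so Markov's inequality gives the result. ∎

**Lemma 8:** Suppose that a schedule satisfies $m_n\sim c\,h(n)$ with $0<c<1$. Fix $\delta\in(0,1)$ and let $N=\lceil(1-\delta)n\rceil$. Then
$$\Pr\big((1+Z_N)P_{N,n}>\delta\big)=e^{-\omega(h(n))}.$$

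**Proof:** Choose $a$ with $c<a<1$. Let $k=\lceil n/(\log n)^a\rceil$ and $L=\log n/\log\log n$. Note that $k/h(n)\to\infty$. Uniformly for $k\le j\le n$, both $g_j$ and $\gamma_j=1/(m_j+1)$ are asymptotic to $L/(cj)$. For large $n$, therefore,
$$\sum_{j=k}^{n-1}\gamma_j\sim\frac ac\log n,\qquad\sum_{j=N}^{n-1}\gamma_j\ge\delta L,\qquad\sum_{j=k}^{n-1}\gamma_j^2=O(L^2/k).$$
Apply Hoeffding's inequality, with deviation $\delta L/2$, to $\sum3\gamma_jV_j$ over each of the two ranges. Apply Bernstein's inequality to $\sum\xi_j$. By (3), outside an event of probability $e^{-\Omega(k)}$,
$$P_{k,n}\le n^{-a/c+o(1)},\qquad P_{N,n}\le e^{-\delta L/2},\qquad\sum_{j<n}\xi_j\le2n.$$
The last bound gives $Z_k=O(n)$. It also gives
$$Z_N\le Z_kP_{k,N}+2n\max_{k\le j<N}g_j=Z_kP_{k,N}+O(\log^2n).$$
Consequently
$$(1+Z_N)P_{N,n}\le n^{1-a/c+o(1)}+O(\log^2n)\,e^{-\delta L/2},$$
which tends to zero. ∎

**Theorem 2:** Fix $\varepsilon\in(0,1)$.

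(a) Every schedule satisfies
$$\liminf_{n\to\infty}\frac{-\log f_n}{h(n)}\le J.$$

(b) If a schedule satisfies $m_n\sim c\,h(n)$, then $-\log f_n/h(n)$ tends to $cJ$ when $0<c<1$, and to $0$ when $c>1$. In particular, the constant in (a) cannot be lowered.

**Proof:** (a) Suppose that $-\log f_n\ge J'h(n)$ for some $J'>J$ and all large $n$. We show that the hypotheses of Lemma 6 hold, which is a contradiction.

If $V_n\le1/2$, then $Z_{n+1}\ge\xi_n/(8m_n)$. Thus $f_{n+1}\ge\frac34e^{-8z_+m_n}$, and so $m_n=\Omega(h(n))$.

If $s_n$ is bounded, then (11) is immediate. Otherwise, choose $\eta>0$ and $J''$ with $J+\eta<J''<J'$, and apply Lemma 5. For large $\sigma$ it gives $\sum_j\ell(s_j-\sigma)\ge J''h(N(\sigma))$. The indices that contribute are large and less than $N(\sigma)$, and $h$ is eventually increasing. Hence
$$\sum_j\frac{\ell(s_j-\sigma)}{h(j)}\ge J''.$$
Let $k$ be large and suppose that $s_n-s_k>T$, since (11) is trivial otherwise. Integrate over $s_k\le\sigma\le s_n-T$. Only indices $k\le j<n$ contribute, so
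$$J''(s_n-s_k-T)\le(J+\eta)\sum_{j=k}^{n-1}\frac1{h(j)}.$$
This is (11) with $\beta=(J+\eta)/J''$.

(b) If $c>1$, then (11) holds for any $\beta\in(1/c,1)$, and Lemma 6 applies.

Now let $c<1$. With $N$ as in Lemma 8 and $\tilde Z$ as in Lemma 7,
$$Z_n=\tilde Z_n+(Z_N-1)P_{N,n}.$$
Fix $\varepsilon'<\varepsilon$. Apply Lemma 7 with $\varepsilon'$ in place of $\varepsilon$ and with $m=\min_{N\le j<n}m_j\sim c(1-\delta)h(n)$. For small $\delta$ and $\eta$, Lemmas 7 and 8 together give
$$\liminf\frac{-\log f_n}{h(n)}\ge c(1-\delta)(J(\varepsilon')-\eta).$$
Since $J$ is continuous, the lower limit is at least $cJ$.

In particular $f_n\to0$, so we may apply Lemma 5 with $\sigma=s_n-T$, for which $N(\sigma)=n$. The contributing indices satisfy $j\sim n$, and hence $m_j\sim c\,h(n)$. By convergence of Riemann sums, $\sum_j\ell(s_j-\sigma)\sim c\,h(n)\int\ell$. The upper limit is therefore at most $c(J+\eta)$ for every $\eta>0$. ∎

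Our last result shows that Theorem 2 depends on the memory being fixed in advance. Recall that $V_n=1-d_n/\hat x_n$ is the fraction of the threshold by which the prey falls short of the boundary. The lizard can observe this quantity.

**Theorem 3:** Let $m_1=1$ and $m_{n+1}=m_n+3V_n$. Then $f_n=e^{-\Theta(n)}$ for every $\varepsilon\in(0,1)$.

**Proof:** Here $M_j=(1+3V_j/m_j)A_j$. We use (3), the bounds $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$, and $m_{j+1}\le4m_j$. They give
$$|\log M_j|\le\frac{9V_j}{2m_j^2}\le6\Big(\frac1{m_j}-\frac1{m_{j+1}}\Big).$$
Thus $|\log\Pi_{k,n}|\le6/m_k\le6$ on every sample path.

Fix a small $\delta>0$ and let $k=\lceil\delta n\rceil$. By Bernstein's inequality, outside an event of probability $e^{-\Omega(n)}$,
$$m_k\ge\frac{\delta n}2,\qquad|m_n-n|\le\delta n,\qquad\sum_{j<k}\xi_j\le2\delta n,\qquad\Big|\sum_{j=k}^{n-1}\xi_j-n\Big|\le2\delta n.$$
In (4), the weights $\Pi_{j,n}$ are at most $e^6$ for $j<k$, and are $1+o(1)$ for $j\ge k$. Hence $Z_n=S_n/m_n=1+O(\delta)+o(1)$, with an absolute implied constant. Taking $\delta$ small enough gives $f_n\le e^{-\Omega(n)}$.

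Conversely, $m_n\le3n$, so $Z_n\ge e^{-6}\xi_1/(3n)$. This gives $f_n\ge\exp(-3e^6z_+n)$. ∎

## 5. Discussion

Theorem 1 marks the limit of any sharpening of the probability bound in [8]: the polynomial bound improves to a stretched exponential, and no further. Theorem 2 shows that a lizard gains a great deal of reliability by forgetting slightly faster, with memory of order $n\log\log n/\log n$ in place of $n$. The optimum is abrupt. On this scale, reliability grows in proportion to the memory until $c$ reaches 1, and then collapses. We have not classified the schedules with $c=1$.

The lizard of Theorem 3 still stores only two running quantities and takes no cube roots. It counts a capture near the boundary as very little experience, which is appropriate because such a capture does little to correct an excessive threshold.

These results are asymptotic, and they use the unbounded ground of the model in [8], where a long first wait can make the threshold arbitrarily large. They do not cover a limited field of view, a sliding window of observations, or a schedule chosen for a single known value of $n$. The affine recursion also relies on the uniform distribution of prey. It would be interesting to know whether the same three rates occur in Roughgarden's models with energy costs or escaping prey.

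## Appendix

Logarithms are natural, and $\|Y\|_p=\mathrm E[|Y|^p]^{1/p}$. We write $f\sim g$ if $f/g\to1$, $f=\omega(g)$ if $f/g\to\infty$, and $f=\Omega(g)$ if $\liminf f/g>0$. Implied constants may depend on fixed parameters, including $x_1$, $\varepsilon$ and the schedule. We use the following standard facts.

- **Hoeffding–Azuma.** If $\mathrm E[Y]=0$ and $|Y|\le c$, then $\mathrm E[e^{sY}]\le e^{s^2c^2/2}$. A martingale started at 0, with increments bounded in absolute value by $c_j$, ever exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2\sum c_j^2))$.
- **Bernstein.** Let $G$ be a sum of $n$ independent copies of a centered variable whose moment generating function is finite near 0. Then $\Pr(|G|>x)\le2\exp(-c\min\{x^2/n,x\})$, where $c>0$ depends only on that variable.
- **Moderate deviations** [5, Theorem 3.7.1]. If that variable has variance $\sigma^2>0$, $x/\sqrt n\to\infty$ and $x=o(n)$, then $-\log\Pr(G>x)\sim x^2/(2\sigma^2n)$.
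- **Doob.** For a nonnegative submartingale and $p>1$, $\|\max_{j\le n}Y_j\|_p\le\frac p{p-1}\|Y_n\|_p$.
- **Entropy inequality.** If $Q$ has relative entropy $D$ with respect to $\Pr$, then $Q(F)\log(1/\Pr(F))\le D+\log2$ for every event $F$.
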